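\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Vhi}{V_{\mathrm{hi}}}
\newcommand{\Batch}{\mathrm{Batch}}

\title{Random-walk domination in nearly optimal time\\ on simple undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two random-walk domination problems of Li, Yu, Huang and Cheng, an $L$-length random walk starts from every node of a graph. One picks $k$ targets to maximize either the expected number of steps saved by stopping at a target, or the expected number of walks that hit a target. We determine the time needed to approximate both problems, up to polylogarithmic factors. On a simple undirected graph with $n$ nodes and $m$ edges, stored as adjacency arrays, our randomized algorithm finds a $(1-1/e-\eps)$-approximation in time
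\[
\Ot\big(\min\{m,\ n\sqrt L,\ n^2/k\}\big),
\]
where $\Ot$ hides powers of $\log(nL)$ and $1/\eps$. Conversely, once $m/n$, $L$ and $n/k$ exceed a constant, every constant-factor approximation needs $\Omega(\min\{m,n\sqrt L,n^2/k\})$ queries in the worst case. In time $\Ot(\min\{m,n\sqrt L\})$ we also compute one ordering of the nodes that serves all budgets $k$. The $\Ot(m)$ bound extends to undirected graphs with polynomially bounded weights. It extends to directed graphs with such weights if our solution is evaluated with walks of length $(1+\eps)L$.
\end{abstract}

\section{Introduction}

Suppose that a random walk of at most $L$ steps starts from each node of a graph with $n$ nodes and $m$ edges. How long does it take to find $k$ nodes that these walks hit early, or hit often? Must the running time grow with $L$? Must the whole graph be read? Li, Yu, Huang and Cheng \cite{LYHC} introduced these two selection tasks under the name \emph{random-walk domination}. They observed that the objectives are submodular, and gave a greedy algorithm that stores $R$ walks per node and takes $O(kRLn)$ time. That bound is linear only if $k$, $R$ and $L$ are constants. This paper gives nearly matching upper and lower bounds in which $k$ and $L$ are part of the input.

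\subsection{Motivation}

\stitle{Long walks}: A few targets may dominate a graph only when the walks are long. On a cycle, $k$ targets catch half of the walks only if $L=\Omega((n/k)^2)$. A simulated walk then spends almost all of its steps on nodes that it has already seen.

\stitle{Large or unknown budgets}: Linear algebra can replace simulation for some related objectives. However, recomputing the marginal gains after each selection costs $\Ot(km)$ in total. One would prefer to rank all the nodes once and read off a solution for any budget.

\stitle{Dense graphs}: A linear system solver reads every edge, whereas sampling need not. It is natural to ask how much of a dense graph matters to the choice of targets.

\subsection{Our main contributions}

For simple undirected graphs, the setting of \cite{LYHC}, we obtain the factor $1-1/e-\eps$ for both problems in time $\Ot(\min\{m,n\sqrt L,n^2/k\})$ (Theorem~\ref{thm:main}). The time is thus nearly linear for all $k$ and all polynomially bounded $L$, and it is sublinear on sufficiently dense graphs. The guarantee refers to the exact length $L$ and the exact budget $k$. When $m/n$, $L$ and $n/k$ exceed a constant, we prove a matching worst-case query lower bound for every constant approximation factor (Theorem~\ref{thm:lower}). Theorem~\ref{thm:general} gives $\Ot(m)$ time for polynomially bounded weights, and for directed graphs with walks that are longer by a factor $1+\eps$.

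The algorithm rests on three findings.
\begin{enumerate}
\item On an undirected graph, changing $L$ by a fraction $\eps/\log^2 n$ changes the value of \emph{every} target set by a factor $1+O(\eps)$. We may therefore replace $L$ by a sum of polylogarithmically many geometric random variables.
\item For such lengths, a marginal gain is a coefficient of a quotient of short power series. A renewal identity makes the division well conditioned. Random projections then yield all $n$ gains in nearly linear time.
\item On a simple graph, greedy selection for very short walks takes $\Ot(n)$ time and has one of two outcomes. Either it certifies that the optimum is large, so that few samples suffice, or it finds $\eps k$ nodes that quickly catch a walk from \emph{any} high-degree node. In the second case we need not read the edges between high-degree nodes.
\end{enumerate}

The results are theoretical. The hidden polylogarithmic factors are large, and we report no experiments. After reviewing related work, we state the problems and theorems in Section~\ref{sec:problem}. Section~\ref{sec:alg} develops the algorithms, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

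\subsection{Related work}

Sampling of truncated hitting times goes back to Sarkar, Moore and Prakash \cite{SMP}. Later variants of random-walk domination include a weighted version \cite{Mo}, absorbing random-walk centrality \cite{MMG} and discounted hitting domination \cite{APM}. The closest algebraic algorithms are those for current-flow group closeness \cite{LPSYZ} and for untruncated hitting times from a stationary start \cite{Xia}. They combine Laplacian solvers with random projections, following Spielman and Srivastava \cite{SS}. They take $\Ot(km)$ time and do not treat a fixed walk length. We use the same tools, including their directed versions \cite{CKPPSV}.

The sampling method of Borgs et al.\ \cite{BBCL} for influence maximization transfers to our problems and gives $\Ot(nL)$ time (see Section~\ref{sec:greedy}). We know of no earlier bound for random-walk domination that is sublinear in $L$. Seddighin \cite{Sed} and Zhang \cite{Zhang} recently removed the factor $k$ from the running time of influence maximization. Zhang reserves $O(\eps k)$ seeds to cut off expensive searches, and our reserved nodes play a similar role. Their results do not address the cost of a walk that revisits a few nodes many times.

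Our greedy routine is a variant of threshold greedy \cite{BV} with random batches, as in low-adaptivity submodular maximization \cite{BRS,FMZ}. We prove the version that we need, which tolerates estimated gains and controls every prefix. Replacing a deadline by a sum of memoryless stages is a standard device in applied probability \cite{Carr}. Hiding a few rewired edges is likewise standard in query lower bounds; see, for example, \cite{ER}.

\section{Problems Statement}\label{sec:problem}

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges, with at least one edge leaving each node. We call $G$ \emph{simple} if it is undirected and unweighted, without loops or parallel edges. When weights are allowed, they lie in $[1,n^{O(1)}]$. A walk follows an outgoing edge with probability proportional to its weight. Let $P$ be the transition matrix and $d_v$ the weighted degree of $v$.

Let $T_{uS}\ge0$ be the first time that the walk from $u$ is in $S$. The truncated hitting time is $h^L_{uS}=\E\min\{T_{uS},L\}$. For integers $t$, put
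\[
f_t(S)=\sum_{u\in V}\Pr[T_{uS}\le t].
\]
For a fixed walk, the indicator of meeting $S$ is nondecreasing and submodular in $S$. Hence every probability mixture $f$ of $f_0,f_1,\dots$ is nondecreasing and submodular, with $f(\emptyset)=0$ and $|S|\le f(S)\le n$.

\subsection{The random-walk domination problems}

For integers $L\ge1$ and $1\le k\le n$, the two problems of \cite{LYHC} maximize the following functions subject to $|S|\le k$.

\stitle{Problem (1):} $F_1^L(S)=nL-\sum_u h^L_{uS}=\sum_{t=0}^{L-1}f_t(S)$.

\stitle{Problem (2):} $F_2^L(S)=f_L(S)$.

\vspace{1ex}
We treat them together. Fix $w_1,w_2\ge0$, not both zero, and let
\[
F^t=w_1F_1^t+w_2F_2^t,\qquad F=F^L,\qquad \OPT_k=\max_{|S|\le k}F(S).
\]
Scale the weights so that $w_1L+w_2=1$. Let $\chi$ equal $1$ with probability $w_2$ and be uniform on $(0,1)$ otherwise. Then $F=\E f_\tau$ for $\tau=\lfloor L\chi\rfloor$.

A \emph{query} returns the degree of a node or a specified entry of its adjacency array. Queries and arithmetic operations take unit time. The notation $\Ot$ hides factors polynomial in $\log(nL)$ and $1/\eps$. Each algorithm below is randomized and succeeds with probability at least $1-1/n$.

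\begin{theorem}\label{thm:main}
Let $G$ be simple and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] In time $\Ot(\min\{m,n\sqrt L\})$ one can order $V$ so that the sets $S_j$ of the first $j$ nodes satisfy
\begin{equation}\label{eq:goal}
F(S_j)\ge(1-e^{-j/k}-\eps)\,\OPT_k\qquad\text{for all }1\le j,k\le n.
\end{equation}
\item[(b)] Given $k$, in time $\Ot(\min\{m,n\sqrt L,n^2/k\})$ one can find $k$ nodes of value at least $(1-1/e-\eps)\,\OPT_k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Fix $w_1,w_2$ and $n,m,k,L$ with $\min\{m/n,\sqrt L,n/k\}\ge1/c$. Suppose that on every simple graph with $n$ nodes and at most $m$ edges, connected or not, a randomized algorithm returns at most $k$ nodes of expected value at least $\gamma\,\OPT_k$. Then it makes at least $c\min\{m,n\sqrt L,n^2/k\}$ queries in the worst case.
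\end{theorem}

\begin{theorem}\label{thm:general}
Let $G$ have polynomially bounded weights. If $G$ is undirected, an ordering satisfying \eqref{eq:goal} can be found in time $\Ot(m)$. If $G$ is directed, the same holds with $F^{\lfloor(1+\eps)L\rfloor}(S_j)$ on the left side of \eqref{eq:goal}.
\end{theorem}

These statements cover the combined objective proposed at the end of \cite{LYHC}. They also bear on the partial domination problem posed there. If some $k$ nodes of an undirected graph dominate $\alpha n$ nodes in expectation, then a prefix of at most $\lceil k\ln(1/\eps)\rceil$ nodes of the ordering for Problem (2) dominates at least $(1-2\eps)\alpha n$.

\section{The algorithms}\label{sec:alg}

We assume $\eps\le1/20$ and prove the guarantees with loss $O(\eps)$; rescaling $\eps$ gives the theorems. Every call to a subroutine uses fresh randomness. There are $\Ot(1)$ calls, so a union bound covers all failures. A run that exceeds its time bound is stopped.

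\subsection{Submodularity and batched greedy algorithm}\label{sec:greedy}

Let $f:2^V\to[0,n]$ be nondecreasing and submodular, with marginal gains $g_v(S)=f(S\cup\{v\})-f(S)$.

\begin{definition}
Let $\theta\ge\eps^2$. A \emph{$\theta$-estimator} for $f$ takes a set $S$ and returns numbers $\tilde g_v(S)$ such that, with high probability,
\[
|\tilde g_v(S)-g_v(S)|\le\eps\max\{g_v(S),\theta\}\qquad\text{for all }v\notin S.
\]
\end{definition}

Algorithm~\ref{alg:batch} calls an estimator once per batch, and its batches grow with the number of nodes drawn so far. Its parameters are $\Gamma=\lceil1+\log_{1+\eps}(n/\eps^2)\rceil$, which bounds the number of thresholds, and $\beta=\eps/(12\Gamma(1+\ln n))$. For a list $U$, let $U[j]$ be the set of its first $\min\{j,|U|\}$ entries.

\begin{algorithm}[ht]
\caption{$\Batch(f,I,\theta)$}\label{alg:batch}
\textbf{Input}: a $\theta$-estimator for $f$ and an initial set $I$\\
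\textbf{Output}: a list $U$ of distinct nodes outside $I$
\begin{algorithmic}[1]
\STATE $U\leftarrow$ the empty list; $c\leftarrow0$; $\gamma\leftarrow n$;
\WHILE{$\gamma\ge\theta$}
 \STATE $X\leftarrow\{v\notin I\cup U:\tilde g_v(I\cup U)\ge\gamma\}$;
 \WHILE{$X\ne\emptyset$}
  \STATE $b\leftarrow\max\{1,\lfloor\beta c\rfloor\}$; $c\leftarrow c+b$;
  \STATE draw $b$ independent uniform nodes of $X$, appending each new one to $U$;
  \STATE $X\leftarrow\{v\in X\setminus U:\tilde g_v(I\cup U)\ge\gamma\}$;
 \ENDWHILE
 \STATE $\gamma\leftarrow\gamma/(1+\eps)$;
\ENDWHILE
\STATE \textbf{return} $U$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:batch}
With high probability, Algorithm~\ref{alg:batch} makes $\Ot(1)$ estimator calls, uses $\Ot(n)$ further time, and has the following properties.
\begin{enumerate}
\item[(a)] $f(I\cup U[j])\ge j\theta/2$ for $j\le|U|$, and $g_v(I\cup U)\le2\theta$ for all $v$.
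\item[(b)] For any set $O$ of $k\ge1$ nodes with $f(O)>0$, put $\delta(S)=\max\{0,1-f(S)/f(O)\}$. Then
\[
\delta(I\cup U[j])\le e^{-j/k}\delta(I)+2\eps\quad(j\le|U|),\qquad
\delta(I\cup U)\le 2k\theta/f(O).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

If $\theta=\eps$ and $f$ is a mixture of the $f_t$, then $f(O)\ge k$. In that case the first inequality in (b) holds for \emph{all} $j$.

\begin{lemma}\label{lem:sample}
Let $f=\E f_\sigma$ for a random length $\sigma$, and let $\theta\le n$. There is a $\theta$-estimator for $f$ whose cost is $\Ot(n)$ plus the cost of simulating $\Ot(n/\theta)$ walks of length $\sigma$.
\end{lemma}
\begin{proof}
A walk of length $\sigma$ from a uniform node visits $v$ and avoids $S$ with probability $g_v(S)/n$. Estimate these probabilities by their frequencies in $R$ independent walks. By the Chernoff bound, each estimate fails with probability at most $2\exp(-\eps^2R\theta/(3n))$.
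\end{proof}

Thus $\Batch(F,\emptyset,\eps)$, followed by the unlisted nodes, satisfies \eqref{eq:goal} on any graph. It takes time $\Ot(nL)$, after $O(m)$ preprocessing if there are weights. This proves Theorems~\ref{thm:main} and~\ref{thm:general} when $L$ is at most a fixed polynomial in $\log n$ and $1/\eps$. \emph{From now on, $L$ exceeds a sufficiently large such polynomial.}

\subsection{Randomizing the walk length}\label{sec:smooth}

On a directed graph, one more step can multiply the value of a set by a large factor. On an undirected graph this cannot happen once the walks are moderately long.

\begin{theorem}\label{thm:stable}
Let $G$ be undirected, $r=\lceil\log_2(2n\sqrt{d_{\max}/d_{\min}})\rceil$ and $\kappa=70r^2$. For all $S\subseteq V$ and all integers $t>\kappa$,
\[
F^{t+1}(S)\le(1+4\kappa/t)\,F^t(S).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Let $s$ be an integer with $1\le s\le L/2$. Put $J=\lceil c_0(L/s)^2\ln(n/\eps)\rceil$ for a large absolute constant $c_0$, and put $q=J/(L+J)$. Let $\xi_1,\xi_2,\dots$ be independent, with $\Pr[\xi_i=t]=q(1-q)^t$ for $t\ge0$. Each has mean $L/J$. Define
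\[
\sigma_j=\xi_1+\dots+\xi_j,\qquad f^{(j)}=\E f_{\sigma_j},\qquad \hat F=\sum_{j=1}^J\omega_jf^{(j)},
\]
where $\omega_j=(1-\eps)\Pr[\lceil J\chi\rceil=j]+\eps/J$. The weights $\omega_j$ sum to one. Their lower bound $\eps/J$ will be used in Section~\ref{sec:gains}.

\begin{lemma}\label{lem:sandwich}
If $J\le L$, then on any graph $(1-2\eps)F^{L-s}\le\hat F\le(1+\eps)F^{L+s}$.
\end{lemma}
\begin{proof}
Let $j=\lceil J\chi\rceil$ and $\bar F=\E f_{\sigma_j}$. This is a convex combination of $f^{(J)}$ and $\frac1J\sum_if^{(i)}$, and the former is the larger. Hence $(1-\eps)\bar F\le\hat F\le\bar F$.

Condition on $\chi$. The mean of $\sigma_j$ is within $L/J+1\le s/2$ of $\tau$. Each $\xi_i$ has an exponential tail of scale $1/q\le2L/J$. Bernstein's inequality gives
\[
\Pr[|\sigma_j-\tau|>s\mid\chi]\le2\exp(-\Omega(Js^2/L^2))\le\eps/n.
\]
Therefore $(1-\eps)\E f_{\tau-s}\le\bar F\le\E f_{\tau+s}+\eps$. To finish, note that $\E f_{\tau-s}=F^{L-s}$, that $\E f_{\tau+s}\le F^{L+s}$, and that $F^{L+s}(S)\ge1$ for nonempty $S$.
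\end{proof}

For undirected graphs we fix $s=\lfloor\eps L/(32\kappa)\rfloor$. Since $\kappa=O(\log^2n)$, the number $J$ is polynomial in $\log n$ and $1/\eps$, so $J\le L$. Applying Theorem~\ref{thm:stable} $2s$ times, and then Lemma~\ref{lem:sandwich}, gives
\begin{equation}\label{eq:close}
F^{L+s}\le(1+\eps)F^{L-s},\qquad |\hat F-F|\le3\eps F.
\end{equation}

\subsection{Computing all marginal gains}\label{sec:gains}

Here $G$ may be directed. Fix $S$, let $W=V\setminus S$, and let $Q$ be the submatrix of $P$ on $W$. Put
\[
K=q\,(I-(1-q)Q)^{-1}=\sum_{t\ge0}q(1-q)^tQ^t.
\]
For $v\in W$, define power series $A,B,C$ in $z$ by their coefficients
\[
A_i=\sum_{u\in W}(K^{i+1})_{uv},\qquad B_i=\sum_{u\in W}(K^{i+1})_{vu},\qquad C_i=(K^{i+1})_{vv}.
\]
Note that $C_0\ge q$. All series are taken modulo $z^J$. The sum of the absolute values of the coefficients is a submultiplicative norm, written $\|\cdot\|_1$. Let $g_v^{(j)}$ be the gain of $v$ at $S$ for $f^{(j)}$.

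\begin{lemma}\label{lem:renewal}
For every $q\in(0,1)$ and $J\ge1$,
\[
\sum_{j=1}^Jg_v^{(j)}z^{j-1}=\frac{AB}{C},\qquad \|1/C\|_1\le\frac2{C_0}.
\]
\end{lemma}
\begin{proof}
Give the walk a level, initially $0$. At each move, with probability $q$ it rises one level without changing node. Otherwise it takes a step of $P$, and it dies if it enters $S$. Starting from $u$, it leaves level $i$ at node $w$ with probability $(K^{i+1})_{uw}$. In particular, $B_i$ is the probability of reaching level $i+1$ from $v$.

Let $H_i$ be the probability that the first visit to $v$ is at level $i$, summed over all starting nodes. The strong Markov property at that visit gives $A=HC$. A walk counts toward $g_v^{(j)}$ exactly when it visits $v$ below level $j$ and then reaches level $j$. Thus $g_v^{(j)}=\sum_{i<j}H_iB_{j-1-i}$, which proves the identity.

Now start at $v$. For $i\ge1$, let $R_i$ be the probability that the first visit to $v$ above level $0$ is at level $i$, and put $R_0=0$. The same argument gives $C=C_0+RC$. Hence $1/C=(1-R)/C_0$, and $\|R\|_1\le1$.
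\end{proof}

\begin{example}
Let $G$ be a single edge and $S=\emptyset$. Then $A_i=B_i=1$, $C_0=1/(2-q)$ and $C_1=(1+(1-q)^2)/(2-q)^2$. So $AB/C=(2-q)+(2-q^2)z+\cdots$. Indeed, the walk from the other endpoint misses $v$ only when $\sigma_j=0$, which has probability $q^j$.
\end{example}

To evaluate the formula we use two known tools.

\begin{fact}\label{fact:solve}
Let $Q$ be a nonnegative square matrix of order at most $n$, with row sums at most $1$ and with $\mu$ nonzero entries. Let $q,\zeta\in(0,1)$. With high probability, a linear system in $I-(1-q)Q$ or its transpose can be solved to relative residual $\zeta$ in time $(n+\mu)\log^{O(1)}(n/(q\zeta))$.
\end{fact}

This is \cite[Theorem 2]{AJSS}, run with the solver of \cite{CKKPPRS}; see also \cite{CKPPSV}. For undirected graphs the solver of \cite{ST} suffices.

\begin{fact}[\cite{Ach}, with polarization]\label{fact:jl}
Let $\Pi$ have $\ell$ rows and independent uniform entries $\pm\ell^{-1/2}$. For fixed vectors $x,y$ and $\eta\in(0,1)$, we have $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\eta\|x\|_2\|y\|_2$, except with probability $4\exp(-\Omega(\eta^2\ell))$.
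\end{fact}

Let $m_W$ be the total length of the adjacency arrays of the nodes in $W$. In the rest of this subsection, $J=\Ot(1)$.

\begin{lemma}\label{lem:sketch}
Let $\eta\in(0,1)$. Given exact solves in $I-(1-q)Q$ and its transpose, one can estimate $C_0,\dots,C_{J-1}$ for all $v\in W$, each within $\eta C_0$ with high probability. This takes $\Ot(\eta^{-2})$ solves and $\Ot(\eta^{-2}(n+m_W))$ further time.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:gains}
There is an $\eps$-estimator for $\hat F$ that takes time $\Ot(n+m_W)$ on input $S=V\setminus W$.
\end{theorem}
\begin{proof}
Suppose first that solves are exact. Repeated multiplication of the all-ones vector by $K$ and by $K^\top$ gives $A$ and $B$ for all $v$, in $2J$ solves. Use Lemma~\ref{lem:sketch} with $\eta=\eps^2/(8J^2)$ to get a series $\tilde C$ for each $v$. By Lemma~\ref{lem:renewal}, the series $\Psi=(\tilde C-C)/C$ has $\|\Psi\|_1\le2J\eta\le1/2$. Hence
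\[
\Big\|\frac{AB}{\tilde C}-\frac{AB}{C}\Big\|_1
=\Big\|\frac{AB}{C}\sum_{i\ge1}(-\Psi)^i\Big\|_1
\le\frac{\eps^2}{2J}\sum_{j}g_v^{(j)}
\le\frac\eps2\sum_j\omega_jg_v^{(j)}.
\]
The last sum is the gain of $v$ for $\hat F$. We return the sum over $j$ of $\omega_j$ times the coefficient of $z^{j-1}$ in $AB/\tilde C$. Since $\omega_j\le1$, its relative error is at most $\eps/2$.

It remains to allow inexact solves. Each computed coefficient comes from $O(J)$ multiplications by matrices of norm at most $(nL/\eps)^{O(1)}$. The final division is by a series of $J$ terms whose constant term is at least $q/2$. A small relative residual $\zeta$ in every solve therefore changes the output by at most $\zeta(nL/\eps)^{O(J)}$. This is below $\eps^2/2$ for some $\zeta$ with $\log(1/\zeta)=\Ot(1)$. Fact~\ref{fact:solve} gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
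Run $\Batch(\hat F,\emptyset,\eps)$ and append the unlisted nodes. This takes time $\Ot(m)$. By Lemma~\ref{lem:batch}, $\hat F(S_j)\ge(1-e^{-j/k}-2\eps)\hat F(O)$ for every set $O$ of $k$ nodes. For undirected graphs, apply \eqref{eq:close}.

For directed graphs, take $s=\lfloor\eps L/2\rfloor$. Normalize the weights and construct $\hat F$ with $L+s$ in place of $L$. Lemma~\ref{lem:sandwich} gives $(1-2\eps)F^L\le\hat F\le(1+\eps)F^{L+2s}$, and the claim follows.
\end{proof}

\subsection{Removing the high-degree nodes}\label{sec:high}

Let $G$ now be simple, and let $1\le\theta\le\sqrt L$. Put
\[
a=\lceil\log_2n\rceil,\qquad q_0=\frac{\eps^2}{8a^2\theta},\qquad \Vhi=\{v:d_v\ge4a\theta/\eps\}.
\]
Since $L$ is large, $s\ge8a^3\sqrt L/\eps^3\ge a/(\eps q_0)$. Let $f^\circ=\E f_\xi$, where $\Pr[\xi=t]=q_0(1-q_0)^t$, and let $U_0=\Batch(f^\circ,\emptyset,\theta)$. An estimator call simulates $\Ot(n/\theta)$ walks, all of length $\Ot(\theta)$ with high probability. So $U_0$ is found in time $\Ot(n)$.

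\begin{theorem}\label{thm:capture}
If $U_0$ satisfies Lemma~\ref{lem:batch}(a), then:
\begin{enumerate}
\item[(a)] $F(S\cup U_0)\ge(1-3\eps)F(S\cup\Vhi)$ for every $S\subseteq V$;
\item[(b)] $|U_0|\le2n/\theta$, and $\OPT_k\ge\theta\min\{k,|U_0|\}/8$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Form $K$ with the set $U_0$ and the parameter $q_0$. Fix $v\in\Vhi\setminus U_0$, and put
\[
x=\sum_{u\notin U_0:\ d_u\le2d_v}K_{vu}\le B_0.
\]
This is the probability that a walk of length $\xi$ from $v$ avoids $U_0$ and ends at a node of degree at most $2d_v$. By Lemmas~\ref{lem:renewal} and~\ref{lem:batch}(a), $A_0B_0/C_0\le2\theta$. We show that $x\le\eps/a$.

Suppose that $C_0\ge2q_0$. Every entry in row $v$ of $Q$ is at most $1/d_v$, since $G$ is simple. So $K=q_0I+(1-q_0)QK$ gives $C_0\le q_0+A_0/d_v$. Hence $A_0/C_0\ge d_v/2$, and $x\le4\theta/d_v\le\eps/a$.

Suppose instead that $C_0<2q_0$. Reversibility says that $d_uK_{uv}=d_vK_{vu}$, so $A_0\ge x/2$. Hence $x^2/(4q_0)\le2\theta$, and again $x\le\eps/a$.

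Now start at a node of $\Vhi$ and run $a$ consecutive segments, with independent lengths distributed as $\xi$. Until $U_0$ is hit, each segment that starts in $\Vhi$ either hits $U_0$ or more than doubles the current degree, except with probability $\eps/a$. The degree cannot double $a$ times. So $U_0$ is hit with probability at least $1-\eps$. The total length exceeds $s$ with probability at most $a/(q_0s)\le\eps$. Thus
\[
\Pr[T_{vU_0}\le s]\ge1-2\eps\qquad\text{for every }v\in\Vhi.
\]
By the strong Markov property, $f_{t+s}(S\cup U_0)\ge(1-2\eps)f_t(S\cup\Vhi)$ for all $t$. Averaging over $t=\tau$ gives $F^{L+s}(S\cup U_0)\ge(1-2\eps)F(S\cup\Vhi)$. Now apply \eqref{eq:close}.

(b) For $1\le j\le|U_0|$, the set $S=U_0[j]$ has $j\theta/2\le f^\circ(S)\le n$. This bounds $|U_0|$. Also $\Pr[\xi>s]\le e^{-q_0s}\le1/n$ and $\Pr[\tau\ge s]\ge1/2$. Therefore
\[
j\theta/2\le f^\circ(S)\le f_s(S)+1\le2f_s(S)\le4F(S).\qedhere
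\]
\end{proof}

\subsection{The complete algorithm}

Algorithm~\ref{alg:rank} samples full-length walks while the gains are large. It then treats $\Vhi$ as already selected and continues with linear algebra on the remaining sparse graph. In the output, $U_0$ stands in for $\Vhi$.

\begin{algorithm}[ht]
\caption{Ranking the nodes of a simple graph}\label{alg:rank}
\textbf{Input}: $G$, $L$, $\eps$ and a parameter $\theta\in[1,\sqrt L]$\\
\textbf{Output}: an ordering of $V$
\begin{algorithmic}[1]
\STATE $U_0\leftarrow\Batch(f^\circ,\emptyset,\theta)$, using Lemma~\ref{lem:sample};
\STATE $U_1\leftarrow\Batch(F,\emptyset,\eps^2\theta)$, using Lemma~\ref{lem:sample};
\STATE $U_2\leftarrow\Batch(\hat F,U_1\cup\Vhi,\eps)$, using Theorem~\ref{thm:gains};
\STATE \textbf{return} $U_1$, $U_0$, $U_2$ and the other nodes, in this order, omitting repetitions;
\end{algorithmic}
\end{algorithm}

\stitle{Complexity analysis}: Line 1 takes time $\Ot(n)$ and line 2 takes time $\Ot(nL/\theta)$. In line 3, every node outside the current set has degree less than $4a\theta/\eps$, so that line takes time $\Ot(n\theta)$. For $\theta=\sqrt L$ the total is $\Ot(n\sqrt L)$.

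\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Compute $m$ from the degrees. If $m\le n\sqrt L$, use Theorem~\ref{thm:general}. Otherwise run Algorithm~\ref{alg:rank} with $\theta=\sqrt L$.

Fix $j$, $k$ and an optimal set $O$ of $k$ nodes. Put $k_0=|U_0|$ and $k_1=|U_1|$. Let $\delta$ and $\hat\delta$ be the functions of Lemma~\ref{lem:batch}(b) for $F$ and $\hat F$. By \eqref{eq:close}, they differ by $O(\eps)$ on every set. We must show that $\delta(S_j)\le e^{-j/k}+O(\eps)$. For $j\le k_1$ this is Lemma~\ref{lem:batch}(b), so let $j>k_1$.

Suppose that $k_0>\eps k$. Theorem~\ref{thm:capture}(b) gives $\OPT_k\ge\eps k\theta/8$. Hence
\[
\delta(S_j)\le\delta(U_1)\le2k\eps^2\theta/\OPT_k\le16\eps.
\]

Suppose that $k_0\le\eps k$, and put $i=\max\{0,j-k_1-k_0\}$. We have $\delta(U_1)\le e^{-k_1/k}+2\eps$. If $i>0$, then $S_j$ contains $U_1\cup U_0\cup U_2[i]$. By Theorem~\ref{thm:capture}(a), and Lemma~\ref{lem:batch}(b) applied to line 3,
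\[
\delta(S_j)\le\hat\delta(U_1\cup\Vhi\cup U_2[i])+O(\eps)
\le e^{-i/k}\hat\delta(U_1)+O(\eps)
\le e^{-(i+k_1)/k}+O(\eps).
\]
The final bound also holds for $i=0$, because $S_j\supseteq U_1$. Since $i+k_1\ge j-\eps k$, part (a) follows.

(b) Put $\theta=2n/(\eps k)$. If $n\theta\ge\min\{m,n\sqrt L\}$, part (a) is fast enough. Otherwise run Algorithm~\ref{alg:rank} with this $\theta$, skipping line 2 and leaving $U_1$ empty. The time is $\Ot(n^2/k)$. Theorem~\ref{thm:capture}(b) gives $k_0\le\eps k$, so the last case above applies with $k_1=0$ and $j=k$.
\end{proof}

\section{The lower bound}\label{sec:lower}

The hard graphs consist of many small cliques, a few of which are joined by hidden edges. Walks of length $L$ cross these edges, so a good algorithm has to find them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=\min\{m/n,\sqrt L,n/k\}$, and put
\[
b=\lceil4/\gamma\rceil,\qquad d=\lfloor\Delta/(8b^2)\rfloor,\qquad h=\lfloor(n-2)/(kbd)\rfloor.
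\]
For small enough $c$ we have $d\ge4$. Moreover, $h\ge16/\gamma$ and $khbd\ge n/4$.

\stitle{Construction}: Take $k$ \emph{blocks}, each made of $h$ \emph{groups}. A group has nodes $(i,x)$, with $i\in\mathbb Z_b$ and $1\le x\le d$, and for each $i$ these form a clique. Split the remaining nodes into paths of two or three nodes.

A \emph{cell} is a group together with a pair $x<y$, so a block has $N=h\binom d2$ cells. Independently in each block, mark one uniformly random cell. In its group, replace the edge $\{(i,x),(i,y)\}$ by $\{(i,x),(i+1,y)\}$ for every $i$, keeping the positions in the adjacency arrays. The graph is simple and has at most $nd\le m$ edges. Its degrees do not depend on the marks. Any query can be answered by \emph{probing} at most one cell, that is, by asking whether that cell is marked.

\stitle{Values}: A marked group is connected, with at most $bd^2/2$ edges and diameter at most $3b$. An expected hitting time is at most twice the number of edges times the distance \cite{Lov}. Within the group it is therefore at most $3b^2d^2\le L/4$. Each node $v$ of the group thus has $F_2^L(\{v\})\ge3bd/4$ and $F_1^L(\{v\})\ge3bdL/4$. Hence $\OPT_k\ge3kbd/4$.

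If the output meets $Z$ marked groups, its value is at most $Zbd+kd$. The assumed guarantee gives $\E Z\ge(3\gamma/4-1/b)k\ge\gamma k/2$.

\stitle{Queries}: Suppose that the algorithm makes at most $t$ queries. When it stops, probe every cell in the groups that its output meets. In all we probe at most $t'=t+k\binom d2$ distinct cells and find at least $Z$ marks.

A new probe in a block with fewer than $N/2$ earlier probes finds a mark with conditional probability at most $2/N$. At most $2t'/N$ blocks receive more than $N/2$ probes, and each of them holds one mark. Therefore
\[
\gamma k/2\le\E Z\le4t'/N\le4t/N+\gamma k/4.
\]
It follows that $t\ge\gamma kN/16\ge\gamma n(d-1)/(128b)$. This is at least $cn\Delta$ for some $c>0$ depending only on $\gamma$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On simple graphs, and for fixed small $\eps$, the worst-case time for approximating either random-walk domination problem within $1-1/e-\eps$ is $\min\{m,n\sqrt L,n^2/k\}$ up to factors polylogarithmic in $nL$, provided that $m/n$, $L$ and $n/k$ exceed a constant. In particular, neither long walks nor large budgets require much more time than reading the graph.

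Two directions remain. First, our nearly linear algorithm for directed graphs lengthens the walks by a factor $1+\eps$, and we do not know whether this is necessary. Second, a practical implementation would need much smaller powers of $\log n$ and $1/\eps$. We also stress that, as in \cite{LYHC}, the factor for Problem (1) applies to the time saved, and is not a multiplicative bound on the total hitting time.

\section*{Appendix}

\stitle{Proof of Lemma~\ref{lem:batch}}:
For the analysis, replace any inaccurate estimate by the true gain. With high probability this changes nothing during $\Ot(1)$ calls. We may therefore assume that all estimates are accurate.

Let $\gamma\ge\theta$ be a threshold. An estimate of at least $\gamma$ implies a gain of at least $(1-\eps)\gamma$. An estimate below $\gamma$ implies a gain of at most $\gamma/(1-\eps)$. Gains never increase, so all of them are at most $\gamma/(1-\eps)$ when work on $\gamma$ ends. It follows that all gains are at most $\gamma(1+\eps)/(1-\eps)$ during the work on $\gamma$, and at most $2\theta$ at termination.

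Call a draw \emph{good} if its gain, given $I$ and all earlier draws, is at least $(1-\eps)\gamma$. Call it \emph{bad} otherwise. A good draw is a new node. Its gain is at least $(1-\eps)\theta$, and at least $1-3\eps$ times the largest current gain. The first draw of each batch is good.

Let $p_i$ be the probability that draw $i$ is bad, given the past. Let $X$ and $X'$ be the candidate sets before and after its batch. Any node that would be a bad draw is absent from $X'$, so $p_i\le1-|X'|/|X|$. Over the batches of one threshold, the numbers $1-|X'|/|X|$ sum to at most $1+\frac12+\dots+\frac1n\le1+\ln n$. A batch that contains one of the first $c$ draws either is a single good draw or has size at most $\beta c$. Hence, in every run,
\[
\sum_{i\le c}p_i\le\beta c\,\Gamma(1+\ln n).
\]
Let $b_c$ count the bad draws among the first $c$. Since $1+(e-1)p\le e^{2p}$, the sequence $\exp(b_c-2\sum_{i\le c}p_i)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-n^{-10}$,
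\[
b_c\le2\beta c\,\Gamma(1+\ln n)+10\ln n\qquad\text{for all }c.
\]
For $c\ge1/\beta$ the right side is at most $\eps c$. For smaller $c$ all batches are single draws and $b_c=0$. So $b_c\le\eps c$ for all $c$.

There are at most $n$ good draws, hence at most $2n$ draws in all. Each batch multiplies a positive count $c$ by at least $1+\beta/2$. The number of estimator calls is thus $O(\Gamma+\beta^{-1}\log n)=\Ot(1)$.

For $j\le|U|$, the set $U[j]$ contains the first $j$ draws, and so contains at least $(1-\eps)j$ good ones. This proves (a). By submodularity, $f(O)-f(S)\le k\max_vg_v(S)$. At termination this gives the second inequality in (b). It also shows that each good draw multiplies $\delta$ by at most $1-(1-3\eps)/k$. Hence $\delta(I\cup U[j])\le e^{-(1-4\eps)j/k}\delta(I)$. Finally, $e^{-(1-4\eps)x}\le e^{-x}+2\eps$ for $x\ge0$ and $\eps\le1/20$. \qed

\stitle{Proof of Theorem~\ref{thm:stable}}:
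We may assume $\emptyset\ne S\ne V$, and we write $f_t$ for $f_t(S)$. Let $Q$ be the submatrix of $P$ on $V\setminus S$, and let $D$ be the diagonal matrix of the corresponding degrees in $G$. The matrix $D^{1/2}QD^{-1/2}$ is symmetric, with eigenvalues $\lambda_i\in[-1,1]$. Therefore
\[
n-f_t=\mathbf 1^\top Q^t\mathbf 1=\sum_ic_i\lambda_i^t,\qquad
\sum_i|c_i|\le\|D^{-1/2}\mathbf 1\|_2\|D^{1/2}\mathbf 1\|_2\le n\sqrt{d_{\max}/d_{\min}}.
\]
Define $\varphi(z)=n-\sum_{i:\lambda_i\ne0}c_i\exp(z\ln\lambda_i^2)$. It is analytic, $|\varphi|\le2^r$ on the right half-plane, and $\varphi(x)=f_{2x}$ for integers $x\ge1$.

Fix an integer $x\ge8r^2$, and let $p$ be the Taylor polynomial of $\varphi$ at $x$ of degree $r$. If $u=|z-x|/x\le1/2$, Cauchy's estimates give
\begin{equation}\label{eq:taylor}
|\varphi(z)-p(z)|\le2^r\sum_{i>r}u^i\le2u\le1.
\end{equation}
Since $f_t$ is nondecreasing in $t$ and $f_{2x}\ge1$, we have $|p|\le2f_{2x}$ at the integers in $[x/2,x]$.

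We pass from the integers to the whole interval by the argument of Ehlich and Zeller \cite{EZ}. A.~Markov's inequality states that a polynomial of degree at most $r$, bounded by $b$ on an interval of length $\ell$, has derivative bounded by $2r^2b/\ell$ there. Let $b=\max_{[x/2,x]}|p|$. Each point of this interval is within distance one of an integer in it. So $b\le2f_{2x}+4r^2b/x$, and hence $b\le4f_{2x}$.

Repeated use of Markov's inequality gives $|p^{(i)}(x)|\le(4r^2/x)^ib$. Thus
\[
p(x+1)-p(x)\le b\,(e^{4r^2/x}-1)\le32r^2f_{2x}/x.
\]
With \eqref{eq:taylor}, this gives $f_{2x+2}\le(1+34r^2/x)f_{2x}$. For $t\ge\kappa$, take $x=\lfloor t/2\rfloor\ge17t/35$. Then
\begin{equation}\label{eq:step}
f_{t+1}\le f_{2x+2}\le(1+\kappa/t)f_t,
\end{equation}
which settles $F_2$.

For $F_1$ and $t>\kappa$, summation by parts and \eqref{eq:step} give
\[
tf_t-F_1^t=\sum_{i<t}(i+1)(f_{i+1}-f_i)\le\kappa f_\kappa+2\kappa\sum_{\kappa\le i<t}f_i\le3\kappa F_1^t.
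\]
Hence $F_1^{t+1}=F_1^t+f_t\le(1+4\kappa/t)F_1^t$. Taking the combination with weights $w_1,w_2$ completes the proof. \qed

\stitle{Proof of Lemma~\ref{lem:sketch}}:
We write each $C_i$ as an inner product of two vectors whose lengths have product at most $2C_0$.

Put $q'=q/(2J)$. Using Fact~\ref{fact:solve}, find $\nu$ such that all entries of $\nu^\top(I-(1-q')Q)$ lie in $[1/2,3/2]$. The inverse of this matrix is at least $I$ entrywise and has row sums at most $1/q'$. So $1/2\le\nu_u\le2n/q'$ for all $u$, and $(1-q')\nu^\top Q\le\nu^\top$. By Cauchy--Schwarz, for every vector $y$,
\[
\sum_u\nu_u(Qy)_u^2\le\sum_{u,w}\nu_uQ_{uw}y_w^2\le\frac1{1-q'}\sum_w\nu_wy_w^2.
\]
Let $N=\mathrm{diag}(\nu)$, $M=I-(1-q)Q$, $\bar M=N^{1/2}MN^{-1/2}$ and $\bar K=q\bar M^{-1}$. The powers of $\bar K$ have the same diagonals as those of $K$. The last display implies $\|N^{1/2}QN^{-1/2}\|_2\le1/(1-q')$, and hence
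\[
\langle x,\bar Mx\rangle\ge(q-q')\|x\|_2^2\qquad\text{for all }x.
\]
Thus $\|\bar K\|_2\le\lambda$, where $\lambda=q/(q-q')$ satisfies $\lambda^J\le2$. For $x=\bar Ke_v$ we have $\langle x,\bar Mx\rangle=qC_0$, so $\|\bar Ke_v\|_2^2\le\lambda C_0$. In the same way, $\|\bar K^\top e_v\|_2^2\le\lambda C_0$. For $1\le i<J$ it follows that
\[
C_i=\langle\bar K^\top e_v,\bar K^ie_v\rangle,\qquad
\|\bar K^\top e_v\|_2\,\|\bar K^ie_v\|_2\le\lambda^iC_0\le2C_0.
\]

For $i=0$, consider the symmetric matrix $\Lambda=\frac12(NM+M^\top N)$. Its off-diagonal entries are nonpositive. Its row sums are nonnegative, because $M\mathbf 1\ge0$ and $\nu^\top M\ge0$. Hence
\[
y^\top\Lambda y=\sum_{u<w}|\Lambda_{uw}|(y_u-y_w)^2+\sum_u(\Lambda\mathbf 1)_uy_u^2=\|Yy\|_2^2
\]
for an explicit matrix $Y$ with $O(n+m_W)$ nonzero entries. Taking $y=N^{-1/2}\bar Ke_v$ gives
\[
C_0=\|q^{-1/2}YN^{-1/2}\bar Ke_v\|_2^2.
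\]

In each case $C_i=\langle X_ie_v,X_i'e_v\rangle$ for matrices $X_i,X_i'$ that do not depend on $v$. Choose $\Pi$ as in Fact~\ref{fact:jl}, with $\Ot(\eta^{-2})$ rows. Compute $\Pi X_i$ and $\Pi X_i'$ row by row, using at most $J$ solves for each row. With high probability, for every $v$ the inner product of their $v$th columns is within $\eta C_0$ of $C_i$. \qed

\end{document}
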